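# On Generative plus Discriminative classifiers: The optimal rate for reaching the asymptotic error of naive Bayes

Claude

*Autonomous unpublished manuscript*

## Abstract

Ng and Jordan showed that naive Bayes, trained on $m$ examples with $n$ features, reaches its asymptotic error except on inputs whose normalized margin is $O(\sqrt{(\log n)/m})$. We show that, under the same assumptions and up to any fixed additive error, a discriminative correction narrows this window to $O(1/m)$. A margin $\tau$ thus costs order $1/\tau$ examples, whereas naive Bayes itself can need order $1/\tau^2$. A lower bound for all learning algorithms matches our guarantee up to constants in the dimension, margin, accuracy and confidence simultaneously.

## 1 Introduction

A generative classifier may have a worse limit than its discriminative counterpart and still be preferable, because it gets near that limit sooner. The standard formal statement is Theorem 4 of Ng and Jordan [7]. Let $G(\tau)$ be the probability that the population naive Bayes rule $h_{\mathrm{Gen},\infty}$ favors the true label by log-odds between $0$ and $\tau n$. Then, with high probability, the trained rule has error

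$$\varepsilon(h_{\mathrm{Gen}})\le \varepsilon(h_{\mathrm{Gen},\infty})+G\Big(O\big(\sqrt{(\log n)/m}\big)\Big). \tag{1}$$

The multiclass extension of Zheng et al. [15] has the same window. For a given margin $\tau$, these results call for order $(\log n)/\tau^2$ examples. Margin bounds for discriminative linear classifiers also call for order $1/\tau^2$ examples (see [5]). The exponent two might therefore appear intrinsic.

In this paper we keep the assumptions and the benchmark of (1), for both discrete and continuous inputs, and determine how quickly that benchmark can be reached. We show: (a) A hybrid linear classifier satisfies (1) and also, for all $\tau>0$ at once and at any fixed confidence,

$$\varepsilon(h_{\mathrm{Hyb}})\le \varepsilon(h_{\mathrm{Gen},\infty})+G(\tau)+O\Big(\frac1{\tau m}+\frac1{\sqrt m}\Big). \tag{2}$$

(b) The training procedure has to change, because naive Bayes itself violates (2). (c) The full form of our bound, which includes the dimension and the confidence level, is optimal among all algorithms.

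The gain comes from multiplying two square roots. A generative fit locates the population weights to within $1/\sqrt m$. A discriminative search of a ball of radius $r$ costs $r/(\tau\sqrt m)$ in error. Running the second around the first costs $1/(\tau m)$.

## 2 Preliminaries

Examples $(x,y)$ are drawn iid from $\mathcal D$, with $y\in\{\pm1\}$ and $x\in\{0,1\}^n$ (the discrete case) or $x\in[0,1]^n$ (the continuous case). Write $\pi=p(y=1)$, $\mu_{i\pm}=\mathrm E[x_i\mid y=\pm1]$ and $\sigma_i^2=\mathrm E_y[\mathrm{Var}(x_i\mid y)]$. Our only assumption is that of [7, Theorem 4]. In particular, the features may be arbitrarily dependent.

**(A)** For a fixed $\rho_0>0$, we have $\pi\in[\rho_0,1-\rho_0]$. For every $i$, we have $\mu_{i\pm}\in[\rho_0,1-\rho_0]$ in the discrete case, and $\sigma_i^2\ge\rho_0$ in the continuous case.

A discriminant function predicts $+1$ exactly when it is positive, and $\varepsilon(h)=\Pr[h(x)\neq y]$. The population naive Bayes discriminant is $l_\infty(x)=\sum_{i=1}^n(f_ix_i+g_i)$, where in the two cases

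$$f_i=\operatorname{logit}\mu_{i+}-\operatorname{logit}\mu_{i-},\qquad g_i=\log\frac{1-\mu_{i+}}{1-\mu_{i-}}+\frac{\operatorname{logit}\pi}{n},$$

$$f_i=\frac{\mu_{i+}-\mu_{i-}}{\sigma_i^2},\qquad g_i=\frac{\mu_{i-}^2-\mu_{i+}^2}{2\sigma_i^2}+\frac{\operatorname{logit}\pi}{n}.$$

Naive Bayes on $k$ examples substitutes empirical estimates. It uses add-one smoothing for $\pi$ and for the discrete $\mu_{i\pm}$. In the continuous case it adds $1/k$ to each variance, and gives an unobserved class the mean $1/2$.

Put $G(\tau)=\Pr[0\le y\,l_\infty(x)\le\tau n]$. Our benchmark is

$$B(\tau):=\varepsilon(h_{\mathrm{Gen},\infty})+G(\tau)\ \ge\ \Pr[y\,l_\infty(x)\le\tau n]. \tag{3}$$

Norms are Euclidean unless marked otherwise. Let $\xi(x)=(x_1,\dots,x_n,\sqrt n)/\sqrt{2n}$, so that $\|\xi(x)\|\le1$. Define the linear map

$$\Lambda\big((f_i,g_i)_{i\le n}\big)=\sqrt{2/n}\,\Big(f_1,\dots,f_n,\ n^{-1/2}\textstyle\sum_i g_i\Big).$$

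By Cauchy–Schwarz, for any argument,

$$\big\|\Lambda\big((f_i,g_i)_i\big)\big\|^2\le\frac2n\sum_i(f_i^2+g_i^2). \tag{4}$$

Let $\theta^*$ and $\hat\theta$ be the images under $\Lambda$ of the population and the fitted coefficients. Then $l_\infty(x)=n\langle\theta^*,\xi(x)\rangle$, and likewise for $\hat\theta$.

The letters $c,C$ denote positive constants that may change between lines and depend at most on $\rho_0$. For a failure probability $\delta\in(0,1)$ we write

$$t=\lceil\log(12/\delta)\rceil .$$

## 3 Analysis of algorithms

Let $h_{\mathrm{Dis}}$ minimize training error over linear classifiers, and let $\varepsilon(h_{\mathrm{Dis},\infty})$ be the infimum of $\varepsilon$ over that class. We first recall the usual VC bound [1, Chapter 4].

**Proposition 1** *If $h_{\mathrm{Dis}}$ is trained on $k$ examples, then with probability at least $1-e^{-t}$, $\varepsilon(h_{\mathrm{Dis}})\le\varepsilon(h_{\mathrm{Dis},\infty})+C\sqrt{(n+t)/k}$.*

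On the generative side, we need to know that the estimation error is nearly an average of centered vectors.

**Lemma 2** *Under (A) there is $K=K(\rho_0)\geq1$ such that $\|\theta^*\|\le K$ and naive Bayes on $k\ge1$ examples has the following properties.*

1. *$\hat\theta-\theta^*=\frac1k\sum_{j=1}^kZ_j+R$, where the $Z_j$ are iid and centered, $\|Z_j\|\le K$, and $\mathrm E\|R\|^2\le K^2/k^2$. In particular, $\mathrm E\|\hat\theta-\theta^*\|^2\le4K^2/k$.*
2. *If $k\ge Kt$, then $\|\hat\theta-\theta^*\|\le K\sqrt{t/k}$ with probability at least $1-2e^{-t}$.*

**Proof.** Let
$$T_i=(1\{y=1\},\ x_i1\{y=1\},\ x_i1\{y=-1\},\ x_i^2)\in[0,1]^4.$$
Write $a_i$ for its mean and $a_i+e_i$ for its sample mean. Then $(f_i,g_i)=F(a_i)$, where $F(a)$ is obtained by substituting
$$\pi=a^{(1)},\quad \mu_+=a^{(2)}/\pi,\quad \mu_-=a^{(3)}/(1-\pi),\quad \sigma^2=a^{(4)}-\pi\mu_+^2-(1-\pi)\mu_-^2$$
in the formulas of Section 2.

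There is $r=r(\rho_0)>0$ such that the inequalities of (A) hold with $\rho_0/2$ throughout the ball of radius $r$ about $a_i$. On this ball, $F$ and its first two derivatives are bounded by $C$, and smoothing changes the fitted pair by at most $C/k$. On every sample, smoothing keeps the fitted pair below $Ck$ in norm. Set $I_i=1\{\|e_i\|>r\}$. Taylor's theorem gives

$$(\hat f_i,\hat g_i)-(f_i,g_i)=DF(a_i)e_i+R_i,\qquad \|R_i\|\le C\big(\|e_i\|^2+1/k+kI_i\big). \tag{5}$$

By Hoeffding's inequality, $\mathrm EI_i\le8e^{-kr^2/2}$ and $\mathrm E\|e_i\|^4\le C/k^2$. Hence $\mathrm E\|R_i\|^2\le C/k^2$. Applying $\Lambda$ to (5) and using (4) proves part 1. The bound on $\|\theta^*\|$ also follows from (4).

For part 2, let $X=(n^{-1}\sum_i\|e_i\|^2)^{1/2}$ and $Y=k^2n^{-1}\sum_iI_i$. Since $\|e_i\|\le2$, (4) and (5) give
$$\|\hat\theta-\theta^*\|\le C(X+1/k+\sqrt Y).$$
We have $\mathrm EX\le k^{-1/2}$, and replacing one example changes $X$ by at most $2/k$. By McDiarmid's inequality, $X\le(1+\sqrt{2t})/\sqrt k$ except with probability $e^{-t}$. By Markov's inequality, $\Pr[Y>1/k]\le8k^3e^{-kr^2/2}$. This is at most $e^{-t}$ when $k\ge Kt$ and $K$ is large enough. $\square$

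Part 2 suffices for (2), but using it there would multiply $1/(\tau m)$ by $\sqrt t$, which is not optimal. We do better by fitting naive Bayes several times and keeping all the fits.

**Lemma 3** *Let $\hat\theta_1,\dots,\hat\theta_J$ be naive Bayes fits on independent samples of size $k$, and let $V$ be their linear span. With probability at least $1-e^{-J/32}$,*
$$\operatorname{dist}(\theta^*,V)\le30K\Big(\frac1{\sqrt{kJ}}+\frac1k\Big).$$

**Proof.** Put $\alpha=25K/k$ and $\beta=10K/\sqrt k$. We claim that for each fixed vector $p$, the error $v=\hat\theta-\theta^*$ of one fit satisfies

$$\Pr\big[\langle p,v\rangle\le\alpha\|p\|\ \text{ and }\ \|v\|\le\beta\big]\ge1/4. \tag{6}$$

It suffices to take $\|p\|=1$. Let $W=\sum_j\langle p,Z_j\rangle$ have standard deviation $s$. If $s\ge10K$, the Berry–Esseen theorem gives $\Pr[W\le0]\ge1/2-K/s\ge0.4$. If $s<10K$, Chebyshev's inequality gives $\Pr[W\le20K]\ge3/4$. In both cases $\Pr[W\le20K]\ge0.4$. By Lemma 2 and Markov's inequality, each of the events $\|R\|>5K/k$ and $\|v\|>\beta$ has probability at most $0.04$. This proves (6).

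Now examine the errors $v_j=\hat\theta_j-\theta^*$ in order. Accept $v_j$ if it satisfies the event in (6), with $p$ equal to the sum of the errors accepted so far. For an accepted error,
$$\|p+v_j\|^2\le(\|p\|+\alpha)^2+\beta^2.$$
By induction, the sum of the first $N$ accepted errors has norm at most $N\alpha+\beta\sqrt N$.

By (6), the total number accepted stochastically dominates a $\mathrm{Binomial}(J,1/4)$ variable. It is therefore at least $J/8$, except with probability $e^{-J/32}$. The average of the accepted $\hat\theta_j$ lies in $V$, and is then within $\alpha+\beta\sqrt{8/J}$ of $\theta^*$. $\square$

The discriminative step will move freely inside $V$ and pay a penalty for leaving it. Let $\phi(a)=\min\{1,\max\{0,1-a\}\}$ be the ramp loss. Let $L(\theta)=\mathrm E\,\phi(y\langle\theta,\xi(x)\rangle)$, and let $\hat L$ be its empirical version on $M$ examples. What matters in the next lemma is that the costs of the two kinds of movement add.

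**Lemma 4** *There is an absolute constant $C_0$ such that, for any fixed subspace $V$ of dimension at most $J$, where $J\ge1$, with probability at least $1-2e^{-t}$,*
$$|L(\theta)-\hat L(\theta)|\le \frac{C_0}{\sqrt M}\Big(\operatorname{dist}(\theta,V)+\sqrt J+\sqrt t\Big)\quad\text{for all }\theta .$$

**Proof.** All constants in this proof are absolute. We use two published results.

* For bounded $T\subset\mathbb R^M$, let $\gamma_2(T)=\inf\sup_{f\in T}\sum_{p\ge0}2^{p/2}\operatorname{dist}(f,T_p)$, the infimum being over subsets $T_p\subset T$ with $|T_0|=1$ and $|T_p|\le2^{2^p}$. Talagrand's theorems [14, Sections 8.5–8.6] give
$$c\,\mathrm E\sup_{f\in T}\langle\epsilon,f\rangle\le\gamma_2(T)\le C\,\mathrm E\sup_{f\in T}\langle g,f\rangle,$$
where $\epsilon$ is a uniform sign vector and $g$ is standard Gaussian.
* Haussler [2] showed that, in a subset of $[0,1]^M$ of pseudo-dimension at most $J$, at most $e(J+1)(2e/\alpha)^J$ points can be $\alpha$-separated in normalized $\ell_1$ distance. For $0<\alpha\le1$, such a set therefore contains a Euclidean $\alpha\sqrt M$-net of size at most $(2e/\alpha)^{2J}$.

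Fix the sample $(\xi_j,y_j)_{j\le M}$ and an integer $r\ge1$. Define
$$\mathcal B=\{(y_j\langle u,\xi_j\rangle)_j:\|u\|\le r\},\qquad \mathcal F_b=\{(\phi(y_j\langle v,\xi_j\rangle+b_j))_j:v\in V\},$$
and let $\mathcal F=\bigcup_{b\in\mathcal B}\mathcal F_b$. We have $\mathrm E\sup_{b\in\mathcal B}\langle g,b\rangle=r\,\mathrm E\|\sum_jg_jy_j\xi_j\|\le r\sqrt M$. So there are sets $\mathcal B_p$ witnessing $\gamma_2(\mathcal B)\le Cr\sqrt M$.

Each $\mathcal F_b$ has pseudo-dimension at most $J$, since it arises from a vector space of dimension at most $J$ by a translation and a monotone map. Thus it contains an $\alpha_p\sqrt M$-net $\mathcal N_p(b)$ of size at most $2^{2^p}$, where $\alpha_p=2e\cdot2^{-2^p/(2J)}$. (If $\alpha_p>1$, one point is enough.)

Let $T_0$ be any one point of $\mathcal F$, and let $T_{p+1}=\bigcup_{b\in\mathcal B_p}\mathcal N_p(b)$. Then $|T_{p+1}|\le2^{2^{p+1}}$. As $\phi$ is 1-Lipschitz, every $f\in\mathcal F_b$ satisfies
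$$\operatorname{dist}(f,T_{p+1})\le\operatorname{dist}(b,\mathcal B_p)+\alpha_p\sqrt M .$$
Also $\operatorname{dist}(f,T_0)\le\sqrt M$ and $\sum_p2^{p/2}\alpha_p\le C\sqrt J$. Hence $\gamma_2(\mathcal F)\le C(r+\sqrt J)\sqrt M$.

By symmetrization, the suprema of $L-\hat L$ and of $\hat L-L$ over $\{\theta:\operatorname{dist}(\theta,V)\le r\}$ have expectation at most $C(r+\sqrt J)/\sqrt M$. By McDiarmid's inequality, each exceeds its expectation by more than $\sqrt{(t+r)/(2M)}$ with probability at most $e^{-t-r}$. Take a union bound over $r\ge1$, and for each $\theta$ use $r=\lfloor\operatorname{dist}(\theta,V)\rfloor+1$. $\square$

We can now define $h_{\mathrm{Hyb}}$. The procedure is given $\delta$, but neither $\tau$ nor $\rho_0$. If $m<96t$ it returns any linear classifier. Otherwise it takes disjoint subsamples $S_1,S_2,S_3$ of size $M=\lfloor m/3\rfloor$ and proceeds as follows.

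1. On $S_1$, fit naive Bayes, giving $h_1$, and minimize training error, giving $h_2$. Also fit naive Bayes on $J=32t$ disjoint blocks of $S_1$ of size $\lfloor M/J\rfloor$, and let $V$ be the span of these $J$ fits.
2. On $S_2$, find $\tilde\theta$ minimizing $\hat L(\theta)+C_0\operatorname{dist}(\theta,V)/\sqrt M$ to within $1/M$. Call its classifier $h_3$.
3. On $S_3$, compute the empirical errors of $h_1,h_2,h_3$. Add $2\gamma$ to those of $h_2$ and $h_3$, where $\gamma=\sqrt{t/(2M)}$. Return the classifier with the lowest score.

**Theorem 5** *Assume (A), in either the discrete or the continuous case. With probability at least $1-\delta$, the following hold together, the first for all $\tau>0$:*

$$\varepsilon(h_{\mathrm{Hyb}})\le\varepsilon(h_{\mathrm{Gen},\infty})+G(\tau)+C\Big(\frac1{\tau m}+\frac t{\tau m^{3/2}}+\sqrt{\frac tm}\Big), \tag{7}$$

$$\varepsilon(h_{\mathrm{Hyb}})\le\varepsilon(h_{\mathrm{Gen},\infty})+G\big(C\sqrt{t/m}\big), \tag{8}$$

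$$\varepsilon(h_{\mathrm{Hyb}})\le\varepsilon(h_{\mathrm{Dis},\infty})+C\sqrt{(n+t)/m}. \tag{9}$$

**Proof.** If $m\le96Kt$, all three right sides are at least $1$ for large $C$. For (8), this follows from (3) and $|l_\infty|\le Kn$. So suppose $m>96Kt$.

Apply Proposition 1, part 2 of Lemma 2, and Lemma 3 to $S_1$. Apply Lemma 4 to $S_2$, conditionally on $S_1$. By Hoeffding's inequality, the three empirical errors on $S_3$ are within $\gamma$ of the true errors, except with probability $6e^{-t}$. The failure probabilities total at most $12e^{-t}\le\delta$. Outside these failures, step 3 guarantees

$$\varepsilon(h_{\mathrm{Hyb}})\le\min\{\varepsilon(h_1),\ \varepsilon(h_2)+4\gamma,\ \varepsilon(h_3)+4\gamma\}.$$

Proposition 1 now gives (9). The discriminant of $h_1$ is within $nK\sqrt{t/M}$ of $l_\infty$ everywhere, so $h_1$ is correct whenever $y\,l_\infty(x)>nK\sqrt{t/M}$. With (3), this gives (8).

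For (7), compare $\tilde\theta$ with $\theta^*/\tau$. Applying Lemma 4 at both points and using the near-optimality of $\tilde\theta$,

$$\varepsilon(h_3)\le L(\tilde\theta)\le L(\theta^*/\tau)+\frac{2C_0}{\sqrt M}\Big(\frac{\operatorname{dist}(\theta^*,V)}\tau+\sqrt J+\sqrt t\Big)+\frac1M .$$

Here $L(\theta^*/\tau)\le\Pr[y\,l_\infty(x)\le\tau n]\le B(\tau)$. Lemma 3 gives $\operatorname{dist}(\theta^*,V)\le C(m^{-1/2}+t/m)$, and (7) follows. $\square$

By (8), nothing in (1) has been given up. The improvement is (7), and two examples at fixed confidence show its size. First, if $G(\tau)\le\tau/\alpha$ for some $\alpha\in(0,1]$, then (1) bounds the excess error by $O(\sqrt{\log n}/(\alpha\sqrt m))$, while (7) gives $O(1/\sqrt{\alpha m})$. Second, suppose $|l_\infty(x)|>\Gamma$ almost surely, and fix the accuracy. Then (1) gives a sample size $o(n)$ only when $\Gamma\gg\sqrt{n\log n}$. By (7), $O(1+n/\Gamma)$ examples suffice, and this is $o(n)$ as soon as $\Gamma\to\infty$.

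The procedure above solves nonconvex problems. When the population rule has small hinge loss at a known scale $\tau$, a sample size of order $1/\tau$ is attainable in linear time, by the classical perceptron argument [8].

**Proposition 6** *Assume (A), and let $m=2k$. Set $\theta$ to the naive Bayes fit on the first $k$ examples. On each remaining example, update $\theta\leftarrow\theta+\tau y\xi(x)$ if $y\langle\theta,\xi(x)\rangle\le0$. Let $h$ be chosen uniformly from the $k$ classifiers held just before these examples. Then*
$$\mathrm E\,\varepsilon(h)\le2\,\mathrm E\Big(1-\frac{y\,l_\infty(x)}{\tau n}\Big)_++\frac{16K^2}{(\tau m)^2}.$$

**Proof.** Let $H_j=(1-y_j\langle\theta^*,\xi_j\rangle/\tau)_+$. An update on example $j$ changes $\|\theta-\theta^*\|^2$ by at most $\tau^2-2\tau y_j\langle\theta^*,\xi_j\rangle\le\tau^2(2H_j-1)$. So there are at most $\|\hat\theta-\theta^*\|^2/\tau^2+2\sum_jH_j$ updates. The expected number of updates is at least $k\,\mathrm E\,\varepsilon(h)$. Now use part 1 of Lemma 2. $\square$

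## 4 Hard distributions

We now test the limits of these bounds. In all our constructions $y$ is uniform, $z\in\{\pm1\}^n$ is independent of $y$, and $x_i=(1+yz_i)/2$. Let $\mu=\mathrm Ez$. If $\|\mu\|_\infty\le3/5$, then (A) holds with $\rho_0=1/8$ in both cases. Substitution in Section 2 gives

$$y\,l_\infty(x)=2\langle\psi(\mu),z\rangle, \tag{10}$$

where $\psi$ acts on each coordinate, with $\psi(a)=\operatorname{artanh}a$ in the discrete case and $\psi(a)=a/(1-a^2)$ in the continuous case. In either case, $\psi$ is an odd bijection from $(-1,1)$ to $\mathbb R$, $\psi'\ge1$, and $|\psi(a)-a|\le2|a|^3$ for $|a|\le1/4$. Each construction thus covers both cases.

We first show that naive Bayes needs the correction.

**Proposition 7** *There are absolute constants $c,m_0>0$ such that, for every $n$ divisible by 3 and $0<\tau\le1/10$, some distribution satisfying (A) with $\rho_0=1/8$ has $y\,l_\infty(x)\ge2\tau n$ almost surely, and yet*
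$$\Pr[\varepsilon(h_{\mathrm{Gen}})\ge1/10]\ge1/3\qquad\text{whenever } m_0\le m\le c/\tau^2 .$$

**Proof.** Split the features into three equal groups. Obtain $z$ from the all-ones vector by negating group 1, 2 or 3, with probabilities $q,\frac13,\frac13$, and negating nothing otherwise. Let $w=\psi(1/3)>1/3$, and choose $q$ so that $\psi(1-2q)=2w-3\tau$. Since $w\le2w-3\tau\le\psi(3/5)$, we have $q\in[1/5,1/3]$. By (10), the margin is $2\tau n$ when group 1 is negated, and at least $2wn/3\ge2\tau n$ otherwise.

Let $x^\pm$ be the input with label $\pm1$ and group 1 negated. Each of these two labeled examples has probability at least $1/10$. If $\Delta=\langle\hat\theta,\xi(x^+)-\xi(x^-)\rangle\le0$, one of them is misclassified. By Lemma 2,
$$\Delta=4\tau+\frac1m\sum_{j=1}^mW_j+R',\qquad \mathrm E(R')^2\le C/m^2,$$
where the $W_j$ are iid, centered and bounded.

Differentiating in (5) shows that the linear term of $\hat f_i-f_i$ is the sample mean of $4\psi'(\mu_i)(z_i-\mu_i)$. Writing $z_{(a)}$ for the sign of group $a$, we get, up to centering,
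$$W=\tfrac43\big[\psi'(1/3)(z_{(2)}+z_{(3)})-\psi'(1-2q)z_{(1)}\big].$$
The values of $W$ when groups 1 and 2 are negated differ by at least $16/3$, so $\mathrm{Var}\,W\ge c$. For any $a\ge1$, the Berry–Esseen and Markov inequalities give
$$\Pr[\Delta\le0]\ge\tfrac12-C\big(\tau\sqrt m+a/\sqrt m+a^{-2}\big).$$
Choose $a$ large, then $m_0$ large and $c$ small. $\square$

On these distributions, Proposition 6 gives expected error $O((\tau m)^{-2})$. Throughout the range $1/\tau\ll m\ll1/\tau^2$, the corrected classifier is nearly perfect while naive Bayes has constant expected error.

For a bound against all algorithms, we use the following family. Fix $u_1,\dots,u_d\in\{\pm1\}^{n_0}$ with $n_0\le n$, and fix $0<\eta\le1/4$. For $\sigma\in\{\pm1\}^d$, define $P_\sigma$ by drawing $j$ uniformly from $\{1,\dots,d\}$ and then a sign $s$ with mean $\eta\sigma_j$. Let $z$ be $su_j$, followed by $n-n_0$ independent fair signs.

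Put $\omega=ys$. Given $j$, the pair $(\omega,x)$ is independent of $s$. Hence every classifier satisfies

$$\varepsilon_{P_\sigma}(h)=\frac{1-\eta}2+\eta\,Q_\sigma(h),\qquad Q_\sigma(h)=\Pr[h(x)\ne\omega\sigma_j]. \tag{11}$$

The next lemma is the usual testing argument of Assouad and Le Cam [12, Chapter 2].

**Lemma 8** *Let $h$ be the output of any, possibly randomized, algorithm on $m$ examples from $P_\sigma$.*

1. *If $\eta^2\le d/(6m)$, then $\Pr[Q_\sigma(h)\ge1/8]\ge1/8$ for some $\sigma$.*
2. *If $d=1$, then $\Pr[Q_\sigma(h)\ge1/2]\ge\frac14e^{-3m\eta^2}$ for some $\sigma$.*

**Proof.** If $\sigma,\sigma'$ differ in one coordinate, data processing gives
$$\mathrm{KL}(P_\sigma^m\|P_{\sigma'}^m)\le\frac md\,\eta\log\frac{1+\eta}{1-\eta}\le\frac{3m\eta^2}d.$$
In part 1, Pinsker's inequality bounds the total variation distance by $1/2$. The law of the test triple $(j,\omega,x)$ does not depend on $\sigma$. For each such triple and uniform $\sigma$, the guess $\omega h(x)$ for $\sigma_j$ is thus wrong with probability at least $1/4$. So $\mathrm EQ_\sigma(h)\ge1/4$ for some $\sigma$, and the claim follows from $Q_\sigma\le1$.

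In part 2, $Q_1+Q_{-1}=1$. Apply the Bretagnolle–Huber inequality $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ to $E=\{Q_1(h)\ge1/2\}$. $\square$

We also need a standard fact of Kashin type [4], whose proof we include.

**Lemma 9** *There are absolute constants $c_1>0$ and $A\ge1$ such that, whenever $1\le d\le c_1n$, some $U\in\{\pm1\}^{d\times n}$ has $\|U\|_{\mathrm{op}}\le A\sqrt n$ and maps $[-1,1]^n$ onto a set containing the centered ball of radius $n/32$.*

**Proof.** For $d\le n$, a uniform sign matrix has norm at most $A\sqrt n$ with probability at least $3/4$ [14, Theorem 4.4.5]. Fix a unit vector $a$. By the Paley–Zygmund inequality, each coordinate of $U^\top a$ has magnitude at least $1/2$ with probability at least $3/16$. By Hoeffding's inequality, $\|U^\top a\|_1\ge n/16$ except with probability $e^{-n/128}$.

Take a $1/(32A)$-net of the unit sphere with at most $(1+64A)^d$ points. For small $c_1$, some $U$ satisfies the norm bound and all these inequalities on the net. Then $\|U^\top a\|_1\ge n/32$ for every unit $a$. The left side is the support function of $U[-1,1]^n$, which proves the inclusion. $\square$

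**Theorem 10** *There is an absolute $c>0$ with the following property, in both the discrete and the continuous case. Let $n,m\ge1$, $\delta\le1/100$ and $0<\tau\le\frac14\min\{1,\sqrt{t/m}\}$. For every learning algorithm there is a distribution satisfying (A) with $\rho_0=1/8$ on which, with probability greater than $\delta$, the output $h$ satisfies*

$$\varepsilon(h)\ge B(\tau)+c\min\Big\{1,\ \sqrt{\frac{n+t}m},\ \frac1{\tau m}+\frac t{\tau m^{3/2}}+\sqrt{\frac tm}\Big\}.$$

**Proof.** The minimum is at most $\Psi_1+\Psi_2+\Psi_3$, where
$$\Psi_1=\min\Big\{1,\sqrt{\tfrac tm}\Big\},\quad \Psi_2=\min\Big\{1,\sqrt{\tfrac nm},\tfrac1{\tau m}\Big\},\quad \Psi_3=\min\Big\{1,\sqrt{\tfrac nm},\tfrac t{\tau m^{3/2}}\Big\}.$$
So it suffices to force an excess of $c\Psi_i$ over $B(\tau)$ for each $i$ separately. Since $t\le2\log(1/\delta)$, we have $e^{-t/4}/8>\delta$.

Call a vector $w$ *aligned* if $2\sigma_j\langle w,u_j\rangle>\tau n$ for all $j$, with the $u_j$ padded by zeros. If $\psi(\mu)$ is aligned under $P_\sigma$, then (10) gives $G(\tau)=0$ and $B(\tau)=(1-\eta)/2$. By (11), the excess is then $\eta Q_\sigma(h)$.

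*The term $\Psi_1$.* Take $d=1$, $n_0=n$, $u_1=(1,\dots,1)$ and $\eta=\Psi_1/4$. Then $\mu=\eta\sigma_1u_1$, and $\psi(\mu)$ is aligned because $2\psi(\eta)\ge2\eta>\tau$. By part 2 of Lemma 8, the excess is at least $\eta/2$ with probability at least $e^{-t/4}/4>\delta$.

*The term $\Psi_2$.* Let $D=\min\{n,m,1/(64\tau^2m)\}$, so that $\sqrt{D/m}\ge\Psi_2/8$. If $D<1$, then $\Psi_2\le8\Psi_1$ and we are done. Otherwise let $d$ be the power of two in $(D/2,D]$, and put $\eta=\frac14\sqrt{d/m}$.

Take the $u_j$ to be the rows of a Hadamard matrix of order $d$, with each column repeated $\lfloor n/d\rfloor$ times. They are orthogonal, and $n_0\ge n/2$. The mean $\mu=(\eta/d)\sum_j\sigma_ju_j$ satisfies
$$\|\mu\|_\infty\le\eta,\qquad\|\mu\|^2=\eta^2n_0/d,\qquad\sigma_j\langle\mu,u_j\rangle=\eta n_0/d.$$
Thus $\|\psi(\mu)-\mu\|_1\le2\eta^3n_0/d$, and
$$2\sigma_j\langle\psi(\mu),u_j\rangle\ge\frac{2\eta n_0}d(1-2\eta^2)\ge\frac{7n}{32\sqrt{dm}}>\tau n.$$
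By part 1 of Lemma 8, the excess is at least $\eta/8\ge c\Psi_2$ with probability at least $1/8$.

*The term $\Psi_3$.* Here we produce the margin with a rare subpopulation that the sample may miss. We may assume $\sqrt m\le t\le m$, since otherwise $\Psi_3\le\max\{\Psi_1,\Psi_2\}$. Set
$$q=\frac t{8m},\qquad D=\min\Big\{c_1n,\ m,\ \Big(\frac q{64\tau}\Big)^2\Big\},\qquad d=\lfloor D\rfloor,\qquad\eta=\frac{\sqrt{d/m}}{1024A^2}.$$
Then $\sqrt{D/m}\ge c\Psi_3$. If $D<1$ or $\eta<40q$, it follows that $\Psi_3\le C\Psi_1$ and we are done. So assume $d\ge1$ and $\eta\ge40q$. Let $n_0=n$, and let the $u_j$ be the rows of the matrix $U$ of Lemma 9.

For each $\sigma$, put $b=(1-q)(\eta/d)U^\top\sigma$. Then $\|b\|_\infty\le\eta$ and $\|b\|\le A\eta\sqrt{n/d}$. Since $\|\psi(b)\|\le2\|b\|$,
$$\|U\psi(b)\|\le\frac{2A^2\eta n}{\sqrt d}=\frac n{512\sqrt m}\le\frac{qn}{64}.$$
Lemma 9 therefore provides $\nu\in[-1,1]^n$ such that $w=\psi(b)+q\nu$ satisfies
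$$Uw=\frac{qn}{64\sqrt d}\,\sigma .$$
As $\sqrt d\le q/(64\tau)$, this $w$ is aligned. Let $\mu=\psi^{-1}(w)$. Since $\psi'\ge1$, we have $\|\mu-b\|_\infty\le q$, and so $\|\mu\|_\infty\le3/5$.

Now draw $z$ as under $P_\sigma$ with probability $1-q$. With probability $q$, draw independent signs with mean vector $(\mu-b)/q$. This mixture has $\mathrm Ez=\mu$, so its weight vector in (10) is $w$. The rare component contributes at most $q$ to each of the two terms of $B(\tau)$. Hence
$$B(\tau)\le(1-q)\frac{1-\eta}2+2q,\qquad\varepsilon(h)\ge(1-q)\Big(\frac{1-\eta}2+\eta Q_\sigma(h)\Big).$$
The sample misses the rare component with probability $(1-q)^m\ge e^{-t/4}$, and conditionally on this it has law $P_\sigma^m$. Choose $\sigma$ by part 1 of Lemma 8. With probability at least $e^{-t/4}/8>\delta$, the excess is at least $7\eta/64-2q\ge\eta/20\ge c\Psi_3$. $\square$

Together, the two theorems determine the sample complexity.

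**Corollary 11** *Fix $\rho_0\le1/8$. Let $0<\tau\le1/4$ and $\delta\le1/100$, and let $\epsilon_0>0$ be below a small absolute constant. The least $m$ for which some algorithm achieves*
$$\varepsilon(h)\le\varepsilon(h_{\mathrm{Gen},\infty})+G(\tau)+\epsilon_0$$
*with probability at least $1-\delta$, on every distribution satisfying (A), is*

$$\Theta\left(\min\left\{\frac t{\tau^2},\ \ \frac{n+t}{\epsilon_0^2},\ \ \frac1{\tau\epsilon_0}+\Big(\frac t{\tau\epsilon_0}\Big)^{2/3}+\frac t{\epsilon_0^2}\right\}\right).$$

*The constants depend only on $\rho_0$. For fixed $\epsilon_0$ and $\delta$, this is $\Theta(\min\{n,1/\tau\})$.*

**Proof.** The three upper bounds follow from (8), (9) and (7), using $\varepsilon(h_{\mathrm{Dis},\infty})\le\varepsilon(h_{\mathrm{Gen},\infty})$ for the second. Conversely, suppose $m$ is at most $c'$ times the displayed minimum, with $c'\le1/16$. The first entry shows that Theorem 10 applies. The other two show that the minimum in Theorem 10 is at least $\min\{1,\epsilon_0/\sqrt{3c'}\}$. For small $c'$ and $\epsilon_0$, the excess therefore exceeds $\epsilon_0$ with probability greater than $\delta$. $\square$

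## 5 Discussion

The closest results are those of Ng and Jordan [7] and Zheng et al. [15], which control every fitted parameter and then sum the errors. For the related mean classifier, van Rooyen, Menon and Williamson [13] record a dimension-free $O(1/\sqrt m)$ bound on the weights, and relate such perturbations to margin error. Inequality (8) is that argument adapted to naive Bayes, and we do not count it as our contribution. By Proposition 7, no analysis of naive Bayes under (A) alone can give a window below order $1/\sqrt m$. Our contributions are the rate (7) and the matching lower bound.

Combining the two kinds of training is an established idea. It is proposed at the end of [7], and Raina et al. [10] and Terner et al. [11] fit discriminative weights to generative scores. Step 2 of our procedure is closest to the prior SVMs of Parrado-Hernández et al. [9], which regularize toward a direction obtained from separate data or from a mean vector. To our knowledge, none of these works obtains a sample size linear in $1/\tau$.

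Lemma 3 borrows its blocks from median-of-means estimation [6]. It is similar in spirit to Hayakawa's approximation of a mean by the convex hull of block averages [3]. There the number of blocks grows with the dimension, whereas here it depends only on $\delta$.

We have not optimized the dependence on $\rho_0$. We also do not know whether (7) can be attained in polynomial time for all distributions satisfying (A), since Proposition 6 is useful only when the population rule has small hinge loss. Finally, the upper bounds use the generative model only through Lemma 2 and the representation $l_\infty=n\langle\theta^*,\xi\rangle$ with $\|\xi\|\le1$. Inequalities (7) and (8) therefore carry over to any generative classifier with these two properties.
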